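\documentclass[11pt]{article}
\usepackage[paper=a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Public Weights Make Strategyproof Facility Location\\ Polynomially Harder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for strategyproof facility location with weighted agents often deteriorate with the ratio $W$ between the largest and the smallest weight. We ask whether this is necessary when the mechanism knows the weights, may randomize, and receives predictions. For the utilitarian cost it is not, because an agent can be replaced by copies of herself.

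We prove that the utilitarian cost is an exception. With equal weights, the egalitarian cost on the line has a strategyproof $2$-approximation for every number $k$ of facilities. With public weights taking only three values, every mechanism that is strategyproof in expectation has robustness $\Omega(\min\{k,W^{1/6}\})$. This holds in every fixed dimension and for every kind of prediction, and $o(k)$ additional facilities do not restore a constant ratio. More generally, a symmetric norm of the weighted costs can be approximated within a constant only if it is itself within a constant factor of their sum. We deduce an $\Omega(k^{1-1/p})$ lower bound for the $L_p$ social cost of \emph{unweighted} agents. On the positive side, for the weighted egalitarian cost on the line, we give the exact deterministic consistency--robustness trade-off for one facility, an $O(1+\log W)$-approximation for two facilities, and a $1$-consistent, $4$-robust mechanism that opens $O(k(1+\log W))$ facilities.

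\vspace{1em}
\noindent\textbf{Keywords: }Weighted Facility Location, Randomized Mechanism, Prediction-Augmented Mechanism, Lower Bound.
\end{abstract}

\section{Introduction}

In the Facility Location Problem (FLP), a planner opens $k$ facilities for $n$ agents, and each agent uses the facility nearest to her. The two standard objectives are the \emph{utilitarian} social cost, which adds up the individual costs, and the \emph{egalitarian} social cost, which takes their maximum. The $L_p$ norms, and symmetric norms in general, lie between the two.

When locations are private, the planner needs a \emph{strategyproof} mechanism, under which no agent gains by misreporting \cite{PT}. For $k\ge3$, anonymous deterministic mechanisms have unbounded approximation ratio even on the line \cite{FTdet}. Randomization removes this obstacle. The Equal Cost mechanism of Fotakis and Tzamos \cite{FTcon} is strategyproof in expectation and approximates the egalitarian cost on the line within a factor of $2$, for all $k$ and $n$.

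A planner often gives some agents priority over others. This is modeled by multiplying the distance of agent $i$ by a public weight $w_i$. We write $W=W_{\max}/W_{\min}$ for the ratio of the largest to the smallest weight. The planner may also have a prediction of the optimal solution. A mechanism is then \emph{$\alpha$-consistent} if its approximation ratio is at most $\alpha$ when the prediction is correct, and \emph{$\beta$-robust} if its ratio is at most $\beta$ for every prediction \cite{LV,ABGOT}.

Shi and Xue \cite{SX} combine weights and predictions for one facility and the utilitarian cost, and set the egalitarian cost aside as more difficult. Their guarantees grow linearly with $W$, and they argue that some dependence on $W$ can hardly be avoided. However, their mechanism does not read the weights, and their impossibility argument applies one rule to two instances that differ only in their weights. A mechanism that does read the weights can replace each agent by a proportional number of copies. It then inherits the unweighted utilitarian guarantees of \cite{ABGOT}, with no dependence on $W$ (see Section~\ref{sec:pre}). So the question behind their work remains: \emph{do weights that are known to the mechanism make strategyproof facility location harder?}

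\subsection{Our Contributions}

We show that they do. Let the social cost be a symmetric norm $\N$ of the weighted individual costs. Let $\varphi(m)$ be the norm of a vector of $m$ ones, normalized so that $\varphi(1)=1$. Thus $\varphi(m)=1$ for the egalitarian cost, and $\varphi(m)=m^{1/p}$ for the $L_p$ cost. Unless stated otherwise, mechanisms may be randomized and need not be anonymous.

\begin{theorem}\label{thm:main}
Let $m\ge16$ be a multiple of $8$, let $k\ge 2m+1$, and let $W\ge36d^4m^6$. There is a public weight vector for $n=k+m-1$ agents, with three distinct values and ratio $W$, for which every strategyproof $k$-facility mechanism in $\R^d$, with any kind of prediction, has robustness at least
\[
\frac{m}{16\,\varphi(m)}.
\]
\end{theorem}

Without predictions, this is a lower bound on the approximation ratio.

\begin{corollary}\label{cor}
Fix the dimension $d\ge1$.
\begin{enumerate}
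\item[(i)] For the egalitarian cost with weight ratio $W$, every strategyproof mechanism has robustness $\Omega(\min\{k,W^{1/6}\})$.
\item[(ii)] If a symmetric norm $\N$ admits $\beta$-robust strategyproof mechanisms for all $k$ and all weights, then $\|x\|_1/(16\beta)\le\N(x)\le\|x\|_1$ for every $x$.
\item[(iii)] For the $L_p$ cost of \emph{unweighted} agents, $1<p<\infty$, every strategyproof mechanism has robustness $\Omega(k^{1-1/p})$, already with $k^{O(p)}$ agents.
\end{enumerate}
\end{corollary}

Running Equal Cost without looking at the weights gives ratio $2W$. Hence the best egalitarian ratio on the line that holds for all $k$ is $W^{\Theta(1)}$. Part (iii) shows that the constant ratio of Equal Cost at $p=\infty$ has no counterpart at any finite $p>1$.

The lower bound survives when the mechanism may open more facilities than the optimum.

\begin{theorem}\label{thm:extra}
Let $\kappa\ge1$ and $V\ge2$ be integers, let $k\ge10^7d^2\kappa V^3$, and let $W\ge10^7d^4V^6$. For some public weight vector with ratio $W$, every strategyproof mechanism that opens at most $k+\kappa$ facilities in $\R^d$ has robustness at least $V/2$ against the optimal egalitarian cost with $k$ facilities.
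\end{theorem}

In contrast, polynomial dependence on $W$ can be avoided with one or two facilities, or with a logarithmic factor of additional ones.

\begin{theorem}\label{thm:upper}
Consider the weighted egalitarian cost.
\begin{enumerate}
\item[(i)] For one facility in $\R^d$ and every $c\in(0,1]$, there is a deterministic strategyproof mechanism that is $(1+c)$-consistent and $(1+\sqrt d/c)$-robust. If a deterministic strategyproof mechanism is $\alpha$-consistent and $\beta$-robust for all weights, with $1<\alpha<2$, then $(\alpha-1)(\beta-1)\ge1$. The two bounds match on the line.
\item[(ii)] For two facilities on the line, there is a strategyproof mechanism with ratio at most $10+8\ln W$.
\item[(iii)] On the line, there is a deterministic strategyproof mechanism with at most $k(5+4\log_2W)$ facilities that is $1$-consistent and $4$-robust against the optimum with $k$ facilities.
\end{enumerate}
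\end{theorem}

We do not determine the exponent of $W$, which lies between $1/6$ and $1$ on the line. We also leave open whether the weighted egalitarian cost admits a ratio that depends on $k$ alone. In terms of the number of agents, Theorem~\ref{thm:main} gives $\Omega(n/\varphi(n))$. Section~\ref{sec:rob} shows that improving this order would require a super-constant lower bound for the classical unweighted utilitarian problem.

\subsection{Related Work}

\subsubsection{Strategic Facility Location.}
Procaccia and Tennenholtz \cite{PT} initiated the study of approximation ratios for strategyproof FLP. For the utilitarian cost, the Proportional Mechanism of Lu et al.~\cite{LSWZ} has ratio $4$ for two facilities. Jia \cite{Jia} and Aziz et al.~\cite{AMS} study ratios independent of $n$ beyond two facilities. Feldman and Wilf \cite{FW} and Feigenbaum et al.~\cite{FSY} consider least squares and $L_p$ objectives for one facility.

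The lower bounds for general randomized mechanisms that we know from the literature on this model are constants. Examples are $3/2$ for the egalitarian cost on the line \cite{PT}, $2-o(1)$ in high dimension \cite{HI}, and $(1+\sqrt2)/2$ for the utilitarian cost with two facilities \cite{MP}. Fotakis and Tzamos \cite{FTcon} prove an impossibility result in a different model, where individual costs grow exponentially with distance. Like several of these papers, we move a block of co-located agents one at a time. This device appears in \cite{LSWZ}.

Zhang and Li \cite{ZL} study weighted agents on the line. The work closest to our objective is by Guo and Zhou \cite{GZ}, whose weighted maximum group cost is the egalitarian cost with public weights. They give deterministic mechanisms on the line with ratio $2$ for one facility and $1+W$ for two. Their lower bounds concern deterministic mechanisms and, for several facilities, rest on \cite{FTdet}. Theorem~\ref{thm:upper}(ii) shows that randomization improves the ratio $1+W$ exponentially. Theorem~\ref{thm:main} shows that no such improvement is possible for all $k$.

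\subsubsection{Prediction-Augmented Algorithms.}
Consistency and robustness were introduced by Lykouris and Vassilvitskii \cite{LV}, and brought to mechanism design by Agrawal et al.~\cite{ABGOT} and by Xu and Lu \cite{XL}. For unweighted agents, later work treats higher dimensions and randomization, both for the utilitarian cost \cite{GJ,Barak} and for the egalitarian cost \cite{BGS,CLW}. The mechanism in Theorem~\ref{thm:upper}(i) is the bounding box rule of \cite{ABGOT}, applied to the sufficiently heavy agents.

\section{Preliminaries}\label{sec:pre}

\paragraph{Facility Location With Weights.}
A profile $P=(p_1,\dots,p_n)$ lists the locations of the agents in $\R^d$. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis. The weights are public, and we scale them so that $W_{\min}=1$ and $W_{\max}=W$. Given a nonempty finite set $F$ of facilities, we write
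\[
f(x)=\min_{y\in F}|x-y|.
\]
The cost of agent $i$ is $w_if(p_i)$, and the social cost is
\[
C(F,P)=\N\big(w_1f(p_1),\dots,w_nf(p_n)\big).
\]
Its minimum over all $F$ with $|F|\le k$ is $\OPT(P)$.

Here $\N$ is a \emph{symmetric norm}: a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\N(1,0,0,\dots)=1$. Such a norm is monotone in the absolute values of the entries. If $x$ has at most $m$ nonzero entries, then
\begin{equation}\label{eq:norm}
\max\Big\{\|x\|_\infty,\ \frac{\varphi(m)}m\|x\|_1\Big\}\le\N(x)\le\|x\|_1 .
\end{equation}
The bound involving $\varphi$ follows by averaging over the permutations of $m$ coordinates.

\paragraph{Strategic FLP.}
A mechanism knows the weights and maps each reported profile $P$ to a distribution over sets of at most $k$ facilities. We write $\E_P$ for expectation over this distribution. The mechanism is \emph{strategyproof} if
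\[
\E_P f(p_i)\le\E_{(P_{-i},p_i')}f(p_i)\qquad\text{for all }P,\ i,\ p_i'.
\]

\begin{lemma}[\cite{LSWZ}]\label{lem:block}
Let $P'$ be obtained from $P$ by moving some agents located at $z$ to arbitrary points. Every strategyproof mechanism satisfies $\E_Pf(z)\le\E_{P'}f(z)$.
\end{lemma}
\begin{proof}
Move the agents one at a time. Each step is a misreport by an agent located at $z$.
\end{proof}

Suppose that every $w_i^p$ is an integer. Replace agent $i$ by $w_i^p$ unweighted copies, and run a strategyproof mechanism for unweighted agents. By Lemma~\ref{lem:block}, the resulting weighted mechanism is strategyproof. The $L_p$ cost of each $F$ is the same in both instances. We call this construction \emph{cloning}. For $p=1$ it applies to all rational weights, after scaling.

\paragraph{Prediction-augmented mechanism.}
Such a mechanism receives an additional input that does not depend on the reports, and it must be strategyproof for each value of this input. It is $\beta$-robust if $\E_PC(F,P)\le\beta\,\OPT(P)$ for all profiles and all predictions. In our upper bounds, the prediction is a set of $k$ facilities, and $\alpha$-consistency means ratio at most $\alpha$ whenever this set is optimal. In our lower bounds, we fix one arbitrary prediction throughout, so its format plays no role.

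\section{Impossibility Results and Lower Bounds Analysis}

Suppose that $m$ agents, each at distance $1$ from an open facility, compete for one spare facility. One of them gets it with probability at most $1/m$. If her distance grows to a large value, a good egalitarian mechanism has to serve her with high probability. This gives her a reason to exaggerate. A mechanism can deter exaggeration by placing the spare facility beyond the reported point, or by perturbing it at random, as Equal Cost does. The displacement acts as a payment.

We use weights to rule out such payments. A displaced facility comes closer to some other point $z$. Light agents located at $z$ could then create the competition on purpose, by reporting remote locations and using up facilities there. Heavy agents prevent the mechanism from offsetting this gain by moving other facilities. Without displacement, the probability of being served grows at most linearly with the distance, which is too slow.

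\subsection{Pins-and-Probes Instances}

Fix an integer $V\ge2$, and choose parameters
\begin{equation}\label{eq:par}
L=6dV,\qquad s=\frac1{24V},\qquad \eps=\frac1{256dV},\qquad a\ge\frac{4VL^2}{\eps},\qquad W\ge\frac{aV}{\eps}.
\end{equation}
Let $G=\{1,1+s,1+2s,\dots,V\}$. Fix also integers $1\le q<m$ and $k\ge2m+1$.

\begin{definition}[Pins-and-Probes Instances]
There are three kinds of agents.
\begin{enumerate}
\item There are $k-m$ \emph{heavy} agents of weight $W$, located at the \emph{pins} $jLe_1$ for $0\le j<k-m$.
\item There are $m$ \emph{medium} agents of weight $a$. Medium agent $i$ is located at $x_i=((i-1)L+v_i)e_1$, where $v_i\in G$ is her \emph{offset}.
\item All other agents are \emph{light} and have weight $1$.
\end{enumerate}
A profile is \emph{near} if every light agent is within distance $L$ of a pin. It is \emph{far} if one light agent is at each \emph{remote point} $-3Wje_1$ for $1\le j\le m-q$, every other light agent is within distance $L$ of a pin, and at most $q$ offsets differ from $1$.

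For $v\in G$, the $2d-1$ \emph{probes} of $(i,v)$ are the translates by $(i-1)Le_1$ of
\[
\frac{v+L}2e_1\qquad\text{and}\qquad\frac v2e_1\pm\frac L2e_j\quad(2\le j\le d).
\]
\end{definition}

Let $X$ be the set of the $k$ heavy and medium locations. Its points are at least $1$ apart. For a probe $z$ of $(i,v_i)$, put $r(z)=|z-x_i|\le L$. Since $X$ lies on the first axis, $r(z)$ is the distance from $z$ to $X$. This distance is attained both at $x_i$ and at a pin. For a set $F$ of facilities, put
\[
H=\max_{x\text{ a pin}}f(x),\qquad \Delta=\max_{x\in X}f(x),\qquad g(z)=\max\{r(z)-f(z),0\}.
\]
Because some pin is at distance $r(z)$ from $z$, we have $f(z)\le r(z)+H$. Therefore
\begin{equation}\label{eq:g}
g(z)\le r(z)-f(z)+H .
\end{equation}

The next two lemmas count facilities. Both allow $|F|\le k+\kappa$, where $\kappa\ge0$.

\begin{lemma}\label{lem:far}
Suppose that, on a far profile, the expected largest individual cost is at most $aV$. Then $\E H\le\eps$. Moreover, for every nonempty set $I$ of medium agents with offset $1$,
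\[
\frac1{|I|}\sum_{i\in I}\big(1-\E f(x_i)\big)\le\frac{q+\kappa}{|I|}+3\eps .
\]
\end{lemma}
\begin{proof}
Heavy agents have weight $W$, so $\E H\le aV/W\le\eps$. Let $\mathcal B$ be the event that $f\ge W$ at some remote point. Markov's inequality gives $\Pr[\mathcal B]\le aV/W\le\eps$.

Suppose that $H<1/2$ and that $\mathcal B$ does not occur. Choose a nearest facility for each pin and for each remote point. These $k-q$ facilities are distinct, and each is at distance at least $1-H$ from every $x_i$. Each of the at most $q+\kappa$ other facilities is within distance $1$ of at most one $x_i$ with $i\in I$. Hence
\[
\frac1{|I|}\sum_{i\in I}(1-f(x_i))\le\frac{q+\kappa}{|I|}+2H+\mathbf 1_{\mathcal B}.
\]
This inequality also holds if $H\ge1/2$ or $\mathcal B$ occurs, since its left side is at most $1$. Take expectations.
\end{proof}

Call a facility \emph{stray} if its distance to $X$ exceeds $\Delta$.

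\begin{lemma}\label{lem:near}
If $\Delta<1/2$, then at most $\kappa$ facilities are stray. Every probe $z$ of $(i,v_i)$ satisfies $g(z)\le2L\Delta$, unless $\Delta<1/2$ and some stray facility is at distance less than $L$ from $z$.
\end{lemma}
\begin{proof}
If $\Delta\ge1/2$, then $g(z)\le L\le2L\Delta$. If $\Delta<1/2$, the $k$ points of $X$ have distinct nearest facilities, and none of these is stray. If, in addition, every stray facility is at distance at least $L\ge r(z)$ from $z$, then $f(z)\ge r(z)-\Delta$.
\end{proof}

\subsection{Incentive Analysis}

Fix a medium agent $i$ with offset $v$. Translate the space so that her two neighboring pins are $0$ and $Le_1$, and her location is $x=ve_1$. Let $y$ be a facility nearest to $x$, with ties broken lexicographically. The \emph{displacement} $\delta$ is the distance from $y$ to the segment $[0,x]$. We first show that the probes detect any displacement.

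\begin{lemma}\label{lem:probe}
For every set $F$ of facilities,
\[
\delta\le(8d-2)H+4\sum_{z}\big(r(z)-f(z)\big),
\]
where the sum is over the probes of $(i,v)$.
\end{lemma}
\begin{proof}
By \eqref{eq:g}, it suffices to prove $\delta\le2H+4\sum_zg(z)$. We have $\delta\le|y-x|\le v+H$, which settles the case $H\ge v$. So assume $H<v$, and hence $\delta\le2v$. Every probe satisfies
\begin{equation}\label{eq:ball}
r(z)^2-|y-z|^2\le r(z)^2-f(z)^2\le2r(z)g(z).
\end{equation}
We bound the coordinates of $y=(y_1,\dots,y_d)$ in turn.

First, $-y_1\le|y-x|-v\le H$.

Second, suppose that $y_1>v$, so that $\delta=|y-x|$. The probe on the axis is $z=x+r(z)e_1$, with $r(z)=(L-v)/2\ge L/3$. For this probe, the left side of \eqref{eq:ball} equals $2r(z)(y_1-v)-\delta^2$. Therefore
\[
y_1-v\le g(z)+\frac{\delta^2}{2r(z)}\le g(z)+\frac{3v\delta}L .
\]

Third, let $j\ge2$, and take the probe $z=\frac v2e_1\pm\frac L2e_j$ whose sign agrees with that of $y_j$. Since $r(z)=|z|$, the left side of \eqref{eq:ball} equals $L|y_j|-\langle y,y-x\rangle$. Also,
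\[
\langle y,y-x\rangle=|y-x/2|^2-v^2/4\le(v/2+\delta)^2-v^2/4\le3v\delta .
\]
Using $r(z)\le L$, we get $|y_j|\le2g(z)+3v\delta/L$.

Adding these bounds gives
\[
\delta\le\max\{-y_1,0\}+\max\{y_1-v,0\}+\sum_{j\ge2}|y_j|\le H+2\sum_zg(z)+\frac{3dv}L\,\delta .
\]
The claim follows because $3dv/L\le1/2$.
\end{proof}

Next, we bound the distance of an agent who reports $x$ but is located slightly closer to the pin.

\begin{lemma}\label{lem:step}
Let $t=v-s\ge1$. For every set $F$ of facilities,
\[
f(te_1)-f(x)+s\le\frac{2s}v\big(v-f(x)+2\delta+s\big).
\]
\end{lemma}
\begin{proof}
Let $\tau e_1$ be the point of $[0,x]$ nearest to $y$. Then $f(x)\le v-\tau+\delta$. It therefore suffices to show that
\[
A:=|y-te_1|-|y-ve_1|+s\le\frac{2s}v(\tau+\delta+s).
\]
We always have $A\le2s$, which settles the case $\tau\ge t$. If $\tau<t$, then $y_1\le\tau<t$, so $A\le s$. This settles the case $\tau+s\ge v/2$.

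In the remaining case, $t-y_1\ge t-\tau>v/2$. The distance from $y$ to the axis is at most $\delta$. So, for $\xi\in[t,v]$,
\[
\frac{\partial}{\partial\xi}|y-\xi e_1|=\frac{\xi-y_1}{|y-\xi e_1|}\ge\frac{\xi-y_1}{\xi-y_1+\delta}\ge1-\frac{2\delta}v .
\]
Integrating over $[t,v]$ gives $A\le2s\delta/v$.
\end{proof}

Now fix a strategyproof mechanism and the reports of all agents other than $i$. Write $\E_v$ for expectation over the outcome when agent $i$ has offset $v$. Define her \emph{gain} by
\[
U(v)=v-\E_vf(ve_1).
\]
Let $\pi$ be the distribution on $G\setminus\{1\}$ with $\pi(v)$ proportional to $\frac1{v-s}-\frac1v$.

\begin{lemma}\label{lem:growth}
We have
\[
\frac{U(V)}{V^2}\le U(1)+3s+4\sum_v\pi(v)\,\E_v\delta .
\]
\end{lemma}
\begin{proof}
Let $v\in G\setminus\{1\}$ and $t=v-s$. Strategyproofness gives $\E_tf(te_1)\le\E_vf(te_1)$. Together with Lemma~\ref{lem:step}, this yields
\[
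U(v)-U(t)\le\E_v\big[f(te_1)-f(ve_1)+s\big]\le\frac{2s}v\big(U(v)+2\E_v\delta+s\big).
\]
Since $1-2s/v=(t^2-s^2)/v^2$ and $U(v)\le v$, we obtain
\[
\frac{t^2}{v^2}U(v)\le U(t)+\frac sv\big(4\E_v\delta+3s\big).
\]
Divide by $t^2$ and use $t\ge1$:
\[
\frac{U(v)}{v^2}-\frac{U(t)}{t^2}\le\Big(\frac1t-\frac1v\Big)\big(4\E_v\delta+3s\big).
\]
Now sum over $v$. The coefficients $1/t-1/v$ add up to less than $1$, so each is at most $\pi(v)$.
\end{proof}

\subsection{Robustness Analysis}\label{sec:rob}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $V=m/8$, $q=1$, $\kappa=0$, and exactly $m-1$ light agents. The conditions on the weights in \eqref{eq:par} become
\begin{equation}\label{eq:weights}
a\ge9d^3m^4\qquad\text{and}\qquad W\ge4dm^2a .
\end{equation}
They can be met whenever $W\ge36d^4m^6$. We prove the bound for all $a$ and $W$ that satisfy \eqref{eq:weights}. Suppose that a strategyproof mechanism is $\beta$-robust, where $\beta\varphi(m)<m/16=V/2$.

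On a far profile, one feasible solution opens the pins, the remote points, and the location of a medium agent with the largest offset. Its social cost is at most $a\varphi(m)$. By \eqref{eq:norm},
\begin{equation}\label{eq:farcost}
\E\max_jw_jf(p_j)<aV/2\qquad\text{on every far profile.}
\end{equation}
So Lemma~\ref{lem:far} applies to every far profile. Apply it to the one in which all offsets are $1$. It gives a medium agent $i$ whose gain satisfies
\begin{equation}\label{eq:base}
U(1)\le\frac1{8V}+3\eps .
\end{equation}

Let $P_v$ be the far profile in which agent $i$ has offset $v$ and all other offsets are $1$. Let $z$ be a probe of $(i,v)$. Let $Q$ be the near profile with the same offsets in which all light agents are at $z$. Opening $X$ shows that $\OPT(Q)\le L\varphi(m)$. Every point of $X$ holds an agent of weight at least $a$, so $\E_Q\Delta\le VL/a$. Since $\kappa=0$, Lemma~\ref{lem:near} gives $g(z)\le2L\Delta$ for every outcome.

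The profile $P_v$ arises from $Q$ by moving the light agents from $z$ to the remote points. By Lemma~\ref{lem:block},
\begin{equation}\label{eq:spill}
\E_{P_v}\big[r(z)-f(z)\big]\le\E_Q\big[r(z)-f(z)\big]\le\E_Q\,g(z)\le\frac{2VL^2}a\le\eps .
\end{equation}
Lemma~\ref{lem:far} gives $\E_{P_v}H\le\eps$, so Lemma~\ref{lem:probe} gives $\E_{P_v}\delta\le(16d-6)\eps$. By Lemma~\ref{lem:growth} and \eqref{eq:base},
\begin{equation}\label{eq:final}
\frac{U(V)}{V^2}\le\frac1{8V}+3\eps+3s+4(16d-6)\eps\le\frac1{8V}+\frac1{8V}+64d\eps=\frac1{2V}.
\end{equation}
Thus $U(V)\le V/2$. On $P_V$, the expected cost of agent $i$ is $a(V-U(V))\ge aV/2$. This contradicts \eqref{eq:farcost}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), take the largest $m$ allowed by Theorem~\ref{thm:main}. If there is none, then $\min\{k,W^{1/6}\}$ is bounded and the claim is trivial.

For (ii), Theorem~\ref{thm:main} gives $\varphi(m)/m\ge1/(16\beta)$ for arbitrarily large $m$. Now apply \eqref{eq:norm}.

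For (iii), we may assume $k\ge33$. Let $m$ be the largest multiple of $8$ with $2m+1\le k$. Choose $a=O(m^4)$ and $W=O(m^6)$ that satisfy \eqref{eq:weights} and make $a^p$ and $W^p$ integers. Cloning turns a $\beta$-robust strategyproof mechanism for $(k-m)W^p+ma^p+m-1=k^{O(p)}$ unweighted agents into one for the weighted agents of the proof above. Hence $\beta\ge m^{1-1/p}/16$.
\end{proof}

For $k=2m+1$ we have $n=3m$, so the bound of Theorem~\ref{thm:main} is at least $n/(48\varphi(n))$. To compare, suppose that the unweighted utilitarian problem has strategyproof mechanisms with ratio $\gamma$ for every number of agents. Round the weights up to integers, which loses a factor of at most $2$, and clone. By \eqref{eq:norm}, the resulting mechanism has ratio at most $2\gamma n/\varphi(n)$ for every symmetric norm. So a lower bound of larger order in $n$ would imply that $\gamma$ cannot be a constant independent of $k$.

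\subsection{Impossibility with Additional Facilities}

With one additional facility, the mechanism can serve the light agents of the profile $Q$ directly, and \eqref{eq:spill} fails. We therefore hide the relevant probe among many others.

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
Take
\[
a=\frac{4VL^2}\eps,\qquad q=\frac{12\kappa L}\eps,\qquad m=17qV,\qquad B=\frac{4Lm}\eps .
\]
These are integers. The hypotheses of the theorem give $k\ge2m+1$ and $W\ge aV/\eps$. Let $Z$ be the finite set of all probes of all pairs $(i,v)$, and take $B|Z|+m$ light agents.

Suppose that a strategyproof mechanism with at most $k+\kappa$ facilities has robustness less than $V/2$. Permuting the reports of the light agents uniformly at random preserves both properties. So we may assume that the outcome depends on the light agents only through their number at each point.

Fix the offsets. For a vector $\nu=(\nu_z)_{z\in Z}$ of counts, let $Q(\nu)$ be the near profile with $\nu_z$ light agents at each $z\in Z$ and all other light agents at the pin $0$. Let $P(\nu)$ be obtained from $Q(\nu)$ by moving $m-q$ light agents from $0$ to the remote points.

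Near profiles have optimal cost at most $L$, so they satisfy $\E\Delta\le VL/a$. Far profiles have optimal cost at most $\max\{a,L\}=a$: open the pins, the remote points, and the medium locations whose offset differs from $1$. Hence \eqref{eq:farcost} holds again, and Lemma~\ref{lem:far} applies.

Draw the following independently: a uniformly random sequence $i_1,\dots,i_q$ of distinct medium agents; values $u_1,\dots,u_q$ from $\pi$; and $\nu$ uniformly from $\{0,\dots,B-1\}^Z$. Give agent $i_j$ the offset $u_j$, and give every other medium agent the offset $1$. We follow agent $i_1$.

\emph{Her gain at offset $1$.} Condition on everything except $i_1$ and $u_1$, and reset her offset to $1$. The far profile $P(\nu)$ then does not depend on $i_1$, which is uniform over $m-q+1$ agents with offset $1$. We have $(q+\kappa)/(m-q+1)\le2q/(16qV)=1/(8V)$. So Lemma~\ref{lem:far} shows that \eqref{eq:base} holds on average.

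\emph{Her probes.} Fix one of the $2d-1$ kinds of probe, and let $z$ be the probe of this kind of $(i_1,u_1)$. Let $\nu'$ be $\nu$ with $m-q$ added to the coordinate $z$. Then $P(\nu)$ arises from $Q(\nu')$ by moving $m-q$ agents away from $z$. Given the $i_j$ and $u_j$, the laws of $\nu$ and $\nu'$ have total variation distance at most $m/B$. Also, $0\le g(z)\le L$. Write $\overline\E$ for expectation over both our draws and the mechanism. Lemma~\ref{lem:block} gives
\[
\overline\E_{P(\nu)}\big[r(z)-f(z)\big]\le\overline\E_{Q(\nu')}\,g(z)\le\overline\E_{Q(\nu)}\,g(z)+\frac{Lm}B .
\]

Call a medium agent $i$ \emph{exposed} if $\Delta<1/2$ and some stray facility has its first coordinate in $((i-2)L,(i+1)L)$. By Lemma~\ref{lem:near}, at most $3\kappa$ agents are exposed. The probes of $(i,v)$ have their first coordinates in $((i-1)L,iL)$. So the same lemma gives $g(z)\le2L\Delta$ unless $i_1$ is exposed.

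The pairs $(i_j,u_j)$ are exchangeable, and $Q(\nu)$ does not depend on their order. Hence, on $Q(\nu)$, agent $i_1$ is exposed with probability at most $3\kappa/q$. Therefore
\[
\overline\E_{P(\nu)}\big[r(z)-f(z)\big]\le\frac{2VL^2}a+\frac{3\kappa L}q+\frac{Lm}B=\frac\eps2+\frac\eps4+\frac\eps4=\eps .
\]
By Lemmas~\ref{lem:far} and~\ref{lem:probe}, the displacement for agent $i_1$ satisfies $\overline\E_{P(\nu)}\,\delta\le(16d-6)\eps$.

\emph{Conclusion.} Condition on everything except $u_1$, apply Lemma~\ref{lem:growth} to agent $i_1$ in $P(\nu)$, and average. Since $u_1$ has law $\pi$, inequality \eqref{eq:final} holds on average. So on some far profile, a medium agent has expected cost at least $aV/2$. This contradicts \eqref{eq:farcost}.
\end{proof}

\section{Weighted Egalitarian Mechanisms and Upper Bounds Analysis}

In this section the social cost is $\max_iw_if(p_i)$. We write $R=\OPT(P)$, and agent $1$ has the largest weight $W$.

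\subsection{Consistency and Robustness for One Facility}

\paragraph{Mechanism.} Take the smallest axis-parallel box that contains the reports of all agents of weight at least $cW$. Return the point $y$ of this box nearest to the prediction $\hat o$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Agents of weight less than $cW$ have no influence. Each coordinate of $y$ is the median of the predicted coordinate and the two extreme coordinates of the box. By misreporting, an agent can only move this median away from her own coordinate. So the mechanism is strategyproof.

Let $o$ be an optimal location, and suppose first that $\hat o=o$. Projecting $o$ onto the box does not increase its distance to any point of the box. So agents of weight at least $cW$ have cost at most $R$. Also, $|y-o|\le|p_1-o|\le R/W$, so every other agent has cost at most $(1+c)R$.

For an arbitrary prediction, the box lies within $R/(cW)$ of $o$ in each coordinate. Hence $|y-o|\le\sqrt dR/(cW)$, and every cost is at most $(1+\sqrt d/c)R$.

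For the lower bound, let $\alpha-1<\theta\le1$. Place an agent of weight $1/\theta$ at $-\theta e_1$ and an agent of weight $1$ at $e_1$. Predict the origin, which is optimal and has cost $1$. The point $-\theta e_1$ has cost $1+\theta>\alpha$, so the output $y$ is at some distance $D>0$ from it. Now move the lighter agent to $y$. She can obtain $y$ by reporting $e_1$, so the output is still $y$. Its cost is $D/\theta$, while the optimum is $D/(1+\theta)$. Hence $\beta\ge1+1/\theta$. Let $\theta$ decrease to $\alpha-1$.
\end{proof}

\subsection{A Logarithmic Ratio for Two Facilities}

We apply the Proportional Mechanism of \cite{LSWZ} to the extreme reports at each weight level.

\paragraph{Mechanism.} Open one facility at the report of agent $1$, and take this point as the origin. For $u\in(0,W]$, let $y_+(u)\ge0$ and $y_-(u)\le0$ be the largest and the smallest report among the agents of weight at least $u$. Put
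\[
T=\sum_{\sigma\in\{+,-\}}\int_0^W|y_\sigma(u)|\,du .
\]
If $T>0$, draw $(\sigma,u)$ with density $|y_\sigma(u)|/T$, and open the second facility at $y_\sigma(u)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
\emph{Strategyproofness.} A truthful agent at the origin, and in particular agent $1$, has cost zero. By symmetry, it suffices to consider an agent $i$ at $x>0$. A second facility at $y$ reduces her distance by $h(y)=\max\{x-|y-x|,0\}$. Let $\bar h\in[0,x]$ be the expected reduction when she is truthful, and put $\psi(y)=|y|(h(y)-\bar h)$. The quantity $\sum_\sigma\int_0^W\psi(y_\sigma(u))\,du$ is zero when she is truthful, and a profitable misreport would make it positive.

Her report matters only for $u\le w_i$. For such $u$, let $b_-\le0\le b_+$ be the extreme reports of the other agents of weight at least $u$. Every report gives $y_-(u)\le b_-$ and $y_+(u)\ge b_+$. The truthful report gives $y_-(u)=b_-$ and $y_+(u)=\max\{b_+,x\}$.

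For $y\le0$ we have $\psi(y)=-\bar h|y|$. For $0\le y\le x$ we have $\psi(y)=y(y-\bar h)\le\psi(x)$. For $y\ge x$, the function $\psi(y)=y\max\{2x-y,0\}-\bar hy$ is nonincreasing. So the truthful report maximizes both integrands for every $u$.

\emph{Approximation.} Split the agents into two clusters according to an optimal solution, and put $\lambda(u)=2R/\max\{u,1\}$. Two agents of weight at least $u$ in the same cluster are at most $\lambda(u)$ apart. Hence the cost of any agent exceeds that of a heaviest agent of her cluster by at most $2R$. Agent $1$ has cost zero. It remains to bound the expected cost of a heaviest agent $b$ of the other cluster, if there is one.

We may assume $p_b>0$, so that $T\ge w_bp_b$. We claim that every $y=y_\sigma(u)$ satisfies
\[
|y|\min\{p_b,|y-p_b|\}\le2p_b\lambda(u).
\]
Indeed, $y$ is the location of an agent of weight at least $u$. If she is in the cluster of agent $1$, then $|y|\le\lambda(u)$. Otherwise $w_b\ge u$, so $|y-p_b|\le\lambda(u)$. In that case the left side is at most $2p_b|y-p_b|$, because $|y|\le p_b+|y-p_b|$.

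The expected cost of agent $b$ is therefore at most
\[
\frac{w_b}T\cdot4p_b\int_0^W\lambda(u)\,du\le8R(1+\ln W).
\]
Adding $2R$ gives the bound.
\end{proof}

\subsection{Constant Robustness with Many Additional Facilities}

\paragraph{Mechanism.} Open the $k$ predicted facilities. Then treat each class $\{i:2^j\le w_i<2^{j+1}\}$ separately. If the class reports at most $2k$ distinct points, open them all. Otherwise, let $\ell$ be the least integer such that at most $2k$ of the cells $[b2^\ell,(b+1)2^\ell)$, $b\in\mathbb Z$, contain reports of the class. In each such cell, open the leftmost and the rightmost report of the class.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
There are at most $1+\log_2W$ classes, and each opens at most $4k$ facilities. The predicted facilities give $1$-consistency.

For robustness, consider a class $j$ with more than $2k$ distinct locations. It is covered by $k$ intervals of length $2R/2^j$. Each interval meets at most two cells once the cells are at least this long, so $2^\ell<4R/2^j$. Every agent of the class is within $2^\ell/2$ of a facility, so her cost is at most $4R$.

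An agent affects only the facilities opened by her own class, so it suffices to prove strategyproofness for one class. Suppose that her truthful distance is positive. Then she lies strictly between the extreme reports $y<y'$ of her cell. The half of that cell that contains her also contains $y$ or $y'$. So, whatever she reports, more than $2k$ cells of level $\ell-1$ are occupied, and the chosen level is at least $\ell$. The reports $y$ and $y'$ then still share a cell, and the class opens no facility strictly between them. Her distance does not decrease.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABGOT} P.~Agrawal, E.~Balkanski, V.~Gkatzelis, T.~Ou, and X.~Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. In \emph{EC}, 2022.

\bibitem{AMS} H.~Aziz, S.~Mackenzie, and M.~Suzuki. Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.

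\bibitem{BGS} E.~Balkanski, V.~Gkatzelis, and G.~Shahkarami. Randomized strategic facility location with predictions. arXiv:2409.07142, 2024.

\bibitem{Barak} Z.~Barak. Facility location mechanism design: Breaking the deterministic barrier. arXiv:2605.24750, 2026.

\bibitem{CLW} H.~Chan, J.~Lin, and C.~Wang. Strategyproof facility location with prediction: Minimizing the maximum cost. arXiv:2509.00439, 2025.

\bibitem{FSY} I.~Feigenbaum, J.~Sethuraman, and C.~Ye. Approximately optimal mechanisms for strategyproof facility location: Minimizing $L_p$ norm of costs. arXiv:1305.2446, 2013.

\bibitem{FW} M.~Feldman and Y.~Wilf. Randomized strategyproof mechanisms for facility location and the mini-sum-of-squares objective. arXiv:1108.1762, 2011.

\bibitem{FTdet} D.~Fotakis and C.~Tzamos. On the power of deterministic mechanisms for facility location games. \emph{ACM Transactions on Economics and Computation}, 2014. arXiv:1207.0935.

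\bibitem{FTcon} D.~Fotakis and C.~Tzamos. Strategyproof facility location for concave cost functions. \emph{Algorithmica}, 2016. arXiv:1305.3333.

\bibitem{GJ} N.~Gravin and J.~Jia. Approximation guarantees of median mechanism in $\R^d$. arXiv:2502.08578, 2025.

\bibitem{GZ} Y.~Guo and H.~Zhou. Minimizing inequity in facility location games. arXiv:2602.01048, 2026.

\bibitem{HI} J.~Hastings and M.~Ivkov. Maximum-cost strategic facility location: The limits of randomization. arXiv:2608.16019, 2026.

\bibitem{Jia} J.~Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

\bibitem{LSWZ} P.~Lu, X.~Sun, Y.~Wang, and Z.~A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{EC}, pages 315--324, 2010.

\bibitem{LV} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{Journal of the ACM}, 68(4), 2021.

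\bibitem{MP} M.~Ma and B.~Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. Preprint, 2026.

\bibitem{PT} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem{SX} Y.~Shi and Z.~Xue. Prediction-augmented mechanism design for weighted facility location. arXiv:2507.06509, 2025.

\bibitem{XL} C.~Xu and P.~Lu. Mechanism design with predictions. In \emph{IJCAI}, 2022.

\bibitem{ZL} Q.~Zhang and M.~Li. Strategyproof mechanism design for facility location games with weighted agents on a line. \emph{Journal of Combinatorial Optimization}, 28(4), 2014.

\end{thebibliography}

\end{document}
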